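\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}

\title{Bayes-Optimal Fair Classification with Many Labels:\\ Three Regimes for the Number of Cost-Sensitive Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair classifiers are often computed by searching over cost-sensitive Bayes rules. For binary labels, Zeng, Dobriban and Cheng used the Neyman--Pearson lemma to reduce this search to bisection, and they proposed multi-class labels and re-weighting methods as next steps. We determine how far such a fast search extends. We allow any fixed number of labels, arbitrarily many protected groups, and any convex constraint on a chosen list of linear group-wise statistics. The number of cost-sensitive runs needed for precision $\ep$ is governed by one integer, the \emph{swap rank} of the list. It is polylogarithmic in $1/\ep$ at rank at most two, $\widetilde\Theta(\ep^{-1/4})$ at rank three, and $\widetilde\Theta(\ep^{-1/3})$ at every higher rank. Each of the four criteria studied by Zeng et al.\ has rank two for any number of labels, while the full confusion matrix on $L$ labels has rank $L$. The lower bounds hold for randomized algorithms that may combine the trained classifiers in any way. The upper bounds are attained by a deterministic algorithm.
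\end{abstract}

\section{Introduction}

Classifiers used in lending, hiring and criminal justice are increasingly required to treat protected groups comparably. Such a requirement usually constrains group-wise statistics, for instance acceptance rates or error rates. The most accurate classifier that meets it is called fair Bayes-optimal.

For binary labels, Zeng, Dobriban and Cheng \cite{ZDC} derived this classifier from the Neyman--Pearson lemma under four criteria: demographic parity, equality of opportunity, predictive equality and overall accuracy equality. Their FairBayes algorithm finds it by trying group-wise thresholding rules and measuring their disparities. Two groups call for one bisection, and perfect demographic parity across many groups calls for two nested bisections. The number of rules tried is thus polylogarithmic in the inverse precision. The paper closes by proposing two directions, among others: multi-class labels, and using the optimal thresholds to choose the weights of re-weighting methods.

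A thresholding rule is the Bayes classifier for a cost-sensitive risk. In a re-weighting method, every rule tried costs a full training run. With more labels and many groups, the search has many parameters, and the known general methods use a number of runs that grows polynomially either with the number of groups or with the inverse precision \cite{Agarwal,Narasimhan}. It is natural to ask whether this growth is necessary.

In this paper, we answer the question for every list of linear statistics of the confusion matrix that includes the error rate. The answer depends on the effect of changing one prediction from label $i$ to label $j$. If these effects lie in a plane for every pair of labels, individuals can be ranked for each such change, and bisection continues to work. If they span three dimensions for some pair, polynomially many runs are needed. The exponent rises once more at four dimensions, and then stays the same.

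Our contributions are the following.
\begin{itemize}
\item We prove lower bounds of order $\ep^{-1/4}$ at swap rank three and, up to a logarithmic factor, $\ep^{-1/3}$ at higher rank. Already with three labels, no search that handles all convex constraints can be polylogarithmic in both $1/\ep$ and the number of groups.
\item We give an algorithm, FairSwap, that matches both bounds up to logarithmic factors. Its number of runs does not depend on the number of groups, the number of constraints or the size of the Lagrange multipliers.
\item We show that FairSwap needs only polylogarithmically many runs for each of the four criteria of \cite{ZDC}, with any fixed number of labels and any convex measure of disparity.
\end{itemize}

\section{Related Literature}

Group-wise thresholding was studied in \cite{Hardt,Corbett,Menon}. The successor \cite{ZJCD} of \cite{ZDC} covers linear disparity measures for binary labels, and develops re-sampling and cost-sensitive methods. The form of multi-class fair Bayes-optimal classifiers is now known \cite{Xian,Zhang}, and minimax sample-size rates are available for binary labels \cite{ZCD,Hou}. Our concern is the number of runs needed to find these classifiers.

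The closest work reduces fair classification to cost-sensitive classification. Agarwal et al.\ \cite{Agarwal} use $O(\ep^{-2})$ runs, with factors depending on the number of constraints and on a bound for the multipliers. A multi-class extension appears in \cite{GEG}. Narasimhan et al.\ \cite{Narasimhan} treat convex constraints on multi-class confusion matrices. Their ellipsoid method is logarithmic in $1/\ep$, but polynomial in the dimension and hence in the number of groups. Alabi et al.\ \cite{Alabi} treat general objectives for a constant number of groups. These methods return mixtures of the trained classifiers. Our lower bounds allow both mixtures and rules that combine several predictions, and our algorithm uses the latter.

In convex optimization, Klein and Young \cite{Klein} prove lower bounds for linear optimization oracles over a high-dimensional set. Dong et al.\ \cite{Dong} minimize decomposable functions with a nearly linear total number of sequential queries to the blocks. In our setting, each group is a block of fixed dimension, and one run queries all blocks at once.

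Our proofs borrow several ideas. The lower bound reveals one layer of an instance per round, as in parallel optimization \cite{Nemirovski} and pointer chasing \cite{Nisan}, and it hides the pointers by coset coding \cite{Ozarow}. The upper bound draws on partitions with low crossing number \cite{Matousek}, the sandwich algorithm \cite{Rote}, approachability \cite{Blackwell} and exponential weights over a convex set \cite{Cover}. We prove the versions that we need.

\section{Preliminary and Notations}

Let $X\in\mathcal X$ be the feature, $A\in[K]$ the protected attribute and $Y\in[L]$ the label. Write $p_a=P(A=a)>0$, and let $\eta_a(x)\in\R^L$ be the conditional distribution of $Y$ given $X=x$ and $A=a$. A randomized classifier $f$ predicts $\widehat Y_f=j$ with probability $f_j(x,a)$.

Fix a function $\phi:[L]\times[L]\to[0,1]^d$ whose first coordinate is $\phi_1(\hat y,y)=I(\hat y\ne y)$. Let $V_j$ be the $d\times L$ matrix with columns $\phi(j,1),\dots,\phi(j,L)$. The group-wise statistics of $f$ are
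\[
z_a(f)=\E[\phi(\widehat Y_f,Y)\mid A=a]=\E_a\Big[\sum_j f_jV_j\eta\Big],\qquad z(f)=(z_a(f))_{a\in[K]},
\]
where $\E_a$ is the expectation given $A=a$ and $\eta=\eta_a(X)$. With $R(z)=\sum_ap_az_{a,1}$, the misclassification rate is $R(z(f))$.

\begin{definition}[$\ep$-optimal fair classifier]
Let $\cC\subset(\R^d)^K$ be a closed convex set that contains $z(f)$ for some $f$, and let $R^\star=\inf\{R(z(f)):z(f)\in\cC\}$. A classifier $f$ is $\ep$-optimal if
\[
\dist(z(f),\cC)\le\ep\qquad\text{and}\qquad R(z(f))\le R^\star+\ep,
\]
where $\dist$ is the distance in the supremum norm.
\end{definition}

\begin{definition}[Cost-sensitive run]\label{def:run}
In a run, an algorithm chooses cost vectors $c_{a,j}\in\R^L$ for all groups $a$ and labels $j$. It receives, as a black box, the Bayes classifier
\[
\psi(x,a)=\operatorname*{argmin}_{j\in[L]}\ \ip{c_{a,j}}{\eta_a(x)},
\]
with ties resolved toward the smallest label. After $n\ge0$ runs, the algorithm knows $\cC$ and the joint distribution of $(A,Y,\psi_1(X,A),\dots,\psi_n(X,A))$. A function of $(x,a)$ is \emph{available} if it is a known function of $a,\psi_1(x,a),\dots,\psi_n(x,a)$. The output must be an available classifier.
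\end{definition}

A run can be read as one training of a cost-sensitive learner, or as one evaluation of a plug-in rule in the second step of FairBayes. Computation between runs is free. Let $N_\phi(\ep)$ be the least $n$ for which some randomized algorithm, using at most $n$ runs, returns an $\ep$-optimal classifier with probability at least $1/2$ for every $K$, every $\cC$ and every distribution under which $\cC$ is feasible.

\begin{definition}[Swap rank]
The swap rank of $\phi$ is $r=\max_{i\ne j}\rank(V_i-V_j)$.
\end{definition}

{\bf Notations.} We write $|\cdot|$ for the Euclidean norm, $e_j$ for the coordinate vectors and $h_Z(u)=\sup_{w\in Z}\ip uw$ for the support function of $Z$. The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $\phi$ and may change between appearances. A tilde hides a power of $\log(1/\ep)$ that depends only on $\phi$.

\section{The Cost of Finding the Fair Bayes-Optimal Classifier}

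\begin{theorem}[Lower bounds]\label{thm:lower}
For all sufficiently small $\ep$,
\[
N_\phi(\ep)\ge
\begin{cases}
c\,\ep^{-1/4},& r=3;\\
c\,\ep^{-1/3}\log^{-2/3}(1/\ep),& r\ge4.
\end{cases}
\]
These bounds hold already with at most $\ep^{-3}$ groups and a single polytope $\cC$ that is satisfied by every constant classifier.
\end{theorem}

\begin{theorem}[Upper bounds]\label{thm:upper}
For all sufficiently small $\ep$, a deterministic algorithm attains
\[
N_\phi(\ep)=
\begin{cases}
O(\log^4(1/\ep)),& r\le2;\\
\widetilde O(\ep^{-1/4}),& r=3;\\
\widetilde O(\ep^{-1/3}),& r\ge4.
\end{cases}
\]
\end{theorem}

The proofs are in Appendices \ref{app:lower} and \ref{app:upper}. Table \ref{tab} lists the swap ranks of the usual statistics. Rates conditional on $Y$ are obtained by dividing by base rates, which the algorithm knows. Overall accuracy equality, as defined in \cite{ZDC}, compares sums of class-wise true positive rates, so it uses the same statistics as equality of opportunity.

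\begin{table}[h]
\centering\small
\caption{Swap ranks. Each list also contains the error rate, and $k,l$ range over $[L]$.}\label{tab}
\begin{tabular}{lllc}
\toprule
Criterion & Coordinates of $\phi(\hat y,y)$ & Rows of $V_i-V_j$ span & $r$\\
\midrule
Demographic parity & $I(\hat y=k)$ & $\mathbf 1,\ e_i-e_j$ & $2$\\
Equality of opportunity & $I(\hat y=y=k)$ & $e_i,\ e_j$ & $2$\\
Predictive equality & $I(\hat y=k\ne y)$ & $\mathbf 1-e_i,\ \mathbf 1-e_j$ & $2$\\
Any two of the above & both lists & $\mathbf 1,\ e_i,\ e_j$ & $\min(L,3)$\\
Full confusion matrix & $I(\hat y=k,\ y=l)$ & $\R^L$ & $L$\\
\bottomrule
\end{tabular}
\end{table}

We make three comments. First, the number $d$ of statistics does not determine the regime. Demographic parity with a hundred labels is in the polylogarithmic regime, whereas acceptance rates together with true positive rates for three labels are in the polynomial one.

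Second, the exponents have a geometric explanation. At rank three, the values of $\eta$ can form $M$ clusters of mass $1/M$ along a parabola, each hiding a detail of size $M^{-2}$. A decision boundary meets only a few clusters. At rank four, the clusters fit on a paraboloid, and the details can have size $M^{-1}$. One detail therefore changes a statistic by about $M^{-3}$ or $M^{-2}$. We chain about $M$ layers of groups, so that the details of one layer tell where to look in the next. Errors accumulate along the chain, which gives $\ep\approx M^{-4}$ or $\ep\approx M^{-3}$.

Third, further dimensions do not raise the exponent. In any fixed dimension, about $q$ adaptively chosen hyperplanes produce cells of diameter $1/q$ such that every other hyperplane cuts substantially through cells of total mass at most $1/q$. Hidden details then contribute at most about $q^{-2}$.

\begin{remark}
The polytope in Theorem \ref{thm:lower} is constructed for the proof. The theorem limits methods that handle general convex constraints, and does not assert that a particular criterion such as equalized odds is hard. It also does not apply to methods that read the individual scores $\eta_a(x)$ directly.
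\end{remark}

\section{FairSwap: Fair Classification by Pairwise Relabeling}\label{sec:alg}

FairSwap approaches a closed convex target $\cD\subset(\R^d)^K$, which will be $\cC$ intersected with a bound on the risk. It starts from a constant classifier and proceeds in phases. We describe one phase, with current available classifier $f$.

Replace $r$ by $\max(r,2)$. Factor $V_j-V_i=U_{ij}W_{ij}$, where $W_{ij}$ is an $r\times L$ matrix with entries in $[-1,1]$. Suppose that, in group $a$, we change the prediction $i$ to $j$ with probability $g(x)$. The statistics then move by $U_{ij}w_{aij}(g)$, where
\[
w_{aij}(g)=\E_a[f_i\,g\,W_{ij}\eta],\qquad Z_{aij}=\{w_{aij}(g):0\le g\le1\}\subset[-1,1]^r .
\]
The set $Z_{aij}$ is convex and contains zero. As in the Neyman--Pearson lemma, $\ip u{w_{aij}(g)}$ is maximized by $g=I(\ip u{W_{ij}\eta}>0)$.

One run makes the indicator of a halfspace $\{\ip c\eta>0\}$ available: give label 2 the cost vector $-c$ and all other labels the cost vector zero. The vector $c$ may differ between groups, so all groups are served at the same time. For available $g$, the vector $w_{aij}(g)$ is known, because $\eta$ can be replaced by $e_Y$ in its definition.

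For a family $w=(w_{aij})$, write $Uw=(\sum_{i\ne j}U_{ij}w_{aij})_{a\in[K]}$. Every classifier $f^\circ$ satisfies
\begin{equation}\label{eq:swap}
z(f^\circ)=z(f)+Uw^\circ,\qquad w^\circ_{aij}=w_{aij}(f^\circ_j)\in Z_{aij},
\end{equation}
since $\sum_{i,j}f_if_j^\circ(V_j-V_i)=\sum_jf_j^\circ V_j-\sum_if_iV_i$.

\textbf{Step 1.} We approximate each $Z_{aij}$ from inside, up to a constant factor and a small additive error.

\begin{lemma}\label{lem:coarse}
Let $0<\tau\le1/2$ and let $q\le1/\tau$ be a positive integer. After $O(q\log^2(1/\tau))$ runs, the known sets $J_{aij}=\{w_{aij}(g):0\le g\le1,\ g\text{ available}\}$ satisfy
\[
Z_{aij}\subset3J_{aij}+[-\kappa,\kappa]^r,\qquad
\kappa=\begin{cases}C\tau,&r=2;\\ C(\tau+q^{-3}),&r=3;\\ C(\tau+q^{-2}),&r\ge4.\end{cases}
\]
\end{lemma}

\textbf{Step 2.} We reduce the additive error by averaging $T$ candidate solutions. The next lemma gains a factor of almost $T$, however the candidates are chosen.

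\begin{lemma}\label{lem:average}
Let $Z\subset[-3,3]^r$ be a convex set over which linear functions can be maximized. Let $J_0\subset Z$ be a known nonempty polytope, and let $0<\kappa\le1$. In rounds $t=1,\dots,T$, one can choose sets $\mathcal U_t$ of $O(\log^{r^2}(2T/\kappa))$ directions, using only the earlier rounds, with the following property. Let $J_t$ be the convex hull of $J_{t-1}$ and the maximizers over $Z$ in these directions. Let $w_t$ be any point, revealed at the end of round $t$, such that
\begin{equation}\label{eq:cand}
\dist(w_t,J_0)\le\kappa,\qquad \ip u{w_t}\le h_Z(u)\quad\text{for all }u\in\mathcal U_t.
\end{equation}
Then $\dist\big(T^{-1}\sum_tw_t,\,J_T\big)\le C\kappa\log(2T/\kappa)/T$.
\end{lemma}

We apply this lemma to every triple $(a,i,j)$, with $Z=3Z_{aij}$ and $J_0=3J_{aij}$. In each round, we choose a family $w_t$ that satisfies \eqref{eq:cand} for all triples and has $z(f)+Uw_t\in\cD$. If none exists, we report failure. Let $\bar w$ be the average of these families. When $r=2$, no averaging is needed: we choose one family $\bar w$ with $z(f)+U\bar w\in\cD$ that satisfies the first condition in \eqref{eq:cand}.

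\textbf{Step 3.} We choose available functions $g_{aij}$ with values in $[0,1]$ for which $3w_{aij}(g_{aij})$ is closest to $\bar w_{aij}$. In group $a$, the next classifier is
\begin{equation}\label{eq:update}
f^{\rm new}=f+\frac1L\sum_{i\ne j}f_i\,g_{aij}\,(e_j-e_i).
\end{equation}
It is available, and its values are probability vectors.

\section{Summary and Discussion}

We have determined, up to logarithmic factors, how many cost-sensitive runs are needed to find a fair Bayes-optimal classifier under general convex constraints. Polylogarithmic search extends to multi-class labels exactly when the swap rank is at most two. Beyond that, only the exponents $1/4$ and $1/3$ occur.

Several questions remain. We work at the population level with exact Bayes rules, and have not studied the effect of estimation error. We have not bounded the computation between runs or optimized the logarithmic factors. It would also be useful to know the sharp dependence on $K$ when there are few groups, and the complexity of constraints that treat all groups symmetrically.

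\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Set $m=1$ if $r=3$, and $m=2$ if $r\ge4$. After renaming labels, $D=V_1-V_2$ has rank at least $m+2$. In particular, $L\ge3$.

\subsection{Hiding bits in one group}

We first find a family of conditional distributions for which only labels 1 and 2 matter.

\begin{lemma}\label{lem:embed}
There is an affine map $\eta$ from $[-10,10]^{m}\times[-10,10]$ to the probability simplex, with $\eta_j-\eta_2\le1/6$ for all $j$, that has the following property. For every function $u(v,s)=s+\ip\alpha v+\beta$ with $\|\alpha\|_\infty,|\beta|\le10$, there is $\theta\in\R^d$ with $\|\theta\|_1\le C$ such that, throughout the domain,
\[
\ip\theta{D\eta(v,s)}=u(v,s),\qquad \ip\theta{(V_j-V_2)\eta(v,s)}\le0\quad\text{for }j\ge3.
\]
\end{lemma}

\begin{proof}
Let $H=\{y\in\R^L:y_1=y_2\}$, so that $\dim D(H)\ge m+1$. The positive probability vectors with $y_1=y_2>\max_{j\ge3}y_j$ span $H$. Choose one of them, $\eta^0$, with $D\eta^0\ne0$. The space $H$ is spanned by $\eta^0$ and its vectors with coordinate sum zero. Hence there are such vectors $E_1,\dots,E_m$ for which $D\eta^0,DE_1,\dots,DE_m$ are linearly independent.

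The first coordinate of $(V_j-V_2)y$ is $y_2-y_j$. Thus $E_0=e_1-e_2$ satisfies $DE_0\notin D(H)$. Define
\[
\eta(v,s)=\eta^0+\sum_{l=1}^mv_lE_l+\gamma sE_0.
\]
Scale $E_1,\dots,E_m$ down so that, for all small $\gamma>0$, this is a probability vector with $\eta_1-\eta_2\le1/6$ and $\eta_j-\eta_2\le-c$ for $j\ge3$.

By linear independence, there is $\theta'$ taking the values $\beta,\alpha_1,\dots,\alpha_m,0$ on $D\eta^0,DE_1,\dots,DE_m,DE_0$, with norm bounded independently of $\gamma$. Let $\theta=\theta'-e_1/(2\gamma)$. The added term contributes $(\eta_j-\eta_2)/(2\gamma)$ to $\ip\theta{(V_j-V_2)\eta}$. This equals $s$ for $j=1$, and is at most $-c/(2\gamma)$ for $j\ge3$. A sufficiently small constant $\gamma$ gives both claims.
\end{proof}

\begin{lemma}\label{lem:points}
Let $M\ge2$. Put $(\omega,\Delta)=(M^{-2},4)$ if $m=1$, and $(\omega,\Delta)=(1/(200M),C\log M)$ if $m=2$. There are points $v_{l,b}\in[0,2]^m$, for $l\in[M]$ and $b\in\{0,1\}$, such that:
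\begin{itemize}
\item distinct points are at distance at least $\sqrt\omega$, and $|v_{l,0}-v_{l,1}|=\sqrt\omega$;
\item every shell $\{v:\beta\le|v-o|^2\le\beta+2\omega\}$, with $o\in\R^m$ and $\beta\in\R$, contains at most $\Delta$ of the points.
\end{itemize}
\end{lemma}

\begin{proof}
For $m=1$, take $v_{l,b}=(2l-1+b)/M$. A shell is covered by two intervals of length $\sqrt2/M$, and each contains at most two points.

For $m=2$, draw $n=2M$ independent uniform points in $[0,1]^2$. We use the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{BBL} in the following form. For a class of sets of bounded VC dimension, with probability at least $3/4$, every set $S$ in the class has empirical measure at most $2P(S)+C\log n/n$. Shells have bounded VC dimension and area at most $2\pi\omega\le1/M$. On this event, each of them contains $O(\log M)$ points.

The expected number of pairs at distance below $2\sqrt\omega$ is at most $2M^2\cdot4\pi\omega<M/4$. With probability at least $3/4$, there are at most $M$ such pairs. Fix a sample with both properties and delete one point from each such pair. Keep $M$ remaining points as the $v_{l,0}$, and put $v_{l,1}=v_{l,0}+\sqrt\omega\,e_1$. The class of shells is invariant under translation, so the bound on their contents at most doubles.
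\end{proof}

The \emph{needle} over a point $v$ is the segment $\{v\}\times[-|v|^2-2\omega,-|v|^2]$. Its \emph{tip} is $(v,-|v|^2)$. A group storing bits $b_1,\dots,b_M$ has $4M$ feature values of mass $\mu=1/(4M)$ each, two for each needle. The needle over $v_{l,b_l}$ is \emph{open}: its feature values are located at its two ends. The needle over $v_{l,1-b_l}$ is \emph{closed}: both are located at its midpoint. A feature value located at $(v,s)$ has conditional label distribution $\eta(v,s)$.

Since $\eta$ is affine, the label distribution of the group does not depend on the bits. Neither does the vector $\bar z\in\R^d$ of statistics obtained by always predicting label 2.

Say that a run \emph{reads} bit $l$ if its decision rule is nonconstant on one of the two needles of that bit. The cost vectors alone determine which bits are read. If the rule is nonconstant on the needle over $v$, then some affine function $\ip{c_{a,i}-c_{a,j}}{\eta(v,s)}$ has nonconstant sign there. This function depends on $s$, so its zero set is a graph $s=\ip\alpha v+\beta$, and this graph meets the needle. Completing the square shows that $v$ lies in a shell determined by $(i,j)$. Hence a run reads at most $L^2\Delta$ bits in each group.

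If a bit has never been read, all returned classifiers are constant on each of its needles. Such a needle contributes $2\mu$ times the value of $\eta$ at its midpoint to a single pattern of predictions, whether it is open or closed. Therefore \emph{the information in Definition \ref{def:run} is a function of the bits read}.

Finally, for one of our points $v$, define
\[
u_v(v',s)=s+2\ip v{v'}-|v|^2+\omega ,
\]
and let $\theta_v$ be the vector given by Lemma \ref{lem:embed}. At the tip over $v'$, the function $u_v$ equals $\omega-|v-v'|^2$. It is thus $\omega$ at the tip over $v$, zero at the other tip belonging to the same bit, and nonpositive on all needles other than that over $v$. It also vanishes at the midpoint of the needle over $v$. Consequently, if that needle is closed in group $a$, every classifier $f$ satisfies
\begin{equation}\label{eq:test}
\ip{\theta_v}{z_a(f)-\bar z}=\E_a\Big[\sum_jf_j\ip{\theta_v}{(V_j-V_2)\eta}\Big]\le\E_a[f_1u_v]\le0.
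\end{equation}

\subsection{The hard instance}

Let $k$ be the least power of two with $k\ge1/\ep$. For a small constant $c_0>0$, set
\[
T=\lfloor c_0\ep^{-1/4}\rfloor\quad(m=1),\qquad T=\lfloor c_0\ep^{-1/3}\log^{-2/3}(1/\ep)\rfloor\quad(m=2).
\]
When $m=2$, use $\Delta=C\log k$, which is valid in Lemma \ref{lem:points} for all $M\le k$. Let $M$ be the least power of two with $M\ge20L^2\Delta T$. For small $\ep$, the number $M$ divides $k$, and in both cases
\begin{equation}\label{eq:param}
T\ep/(\mu\omega)\le Cc_0^3 .
\end{equation}

{\bf Groups and pointers.} One reference group has probability $1/2$. In it, $Y$ is uniform on $[L]$ and $X=Y$. The other groups have equal probabilities, store $M$ bits each, and are indexed by $(t,\sigma,\sigma')\in[T]\times\F_k\times\F_k$. We call $t$ the layer. There are $1+Tk^2\le\ep^{-3}$ groups in all.

Fix a map $\chi:\F_k\to[M]$ with fibers of equal size. A \emph{pointer} is a polynomial $P$ over $\F_k$ of degree at most three. In layer $t$, it selects $k$ bit positions: for each $\sigma\in\F_k$, position $\chi(P'(\sigma))$ in group $(t,\sigma,P(\sigma))$, where $P'$ is the formal derivative. Distinct pointers share at most three groups. A pointer is uniquely determined by arbitrary values and derivatives at two distinct points. Thus, for a uniform pointer, the pairs $(P(\sigma),\chi(P'(\sigma)))$ are uniform and pairwise independent.

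{\bf Codes.} Choose subspaces $\cB_0\subset\cB\subset\F_2^k$ of dimensions $k/2$ and $k/2+4\log_2k$ such that all nonzero vectors of $\cB$ and of $\cB_0^\perp$ have weight above $k/10$. A uniformly random nested pair works for large $k$. Indeed, there are at most $2^{0.47k}$ vectors of weight at most $k/10$, and each nonzero vector belongs to $\cB\cup\cB_0^\perp$ with probability at most $(k^4+1)2^{-k/2}$.

The condition on $\cB_0^\perp$ says that the projection of $\cB_0$ onto any set of at most $k/10$ coordinates is surjective. Hence those coordinates of a uniform element of any coset of $\cB_0$ are independent fair bits. Identify the $k^4$ cosets in $\cB/\cB_0$ with the pointers, and let $\pi$ be the resulting map from $\cB$ to pointers. We index the coordinates of codewords by $\F_k$.

{\bf The constraint.} A \emph{path} is a sequence $\zeta\in\cB^T$. Its pointers are $P_1^\zeta=0$ and $P_{t+1}^\zeta=\pi(\zeta_t)$. We define a vector $z^\zeta$ of statistics as follows. In the reference group, use the statistics of the perfect classifier. In group $a=(t,\sigma,P_t^\zeta(\sigma))$, with selected position $l$, put
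\[
z_a^\zeta=\bar z+\mu D\eta(v,-|v|^2),\qquad v=v_{l,\zeta_t(\sigma)}.
\]
In all other groups, put $z^\zeta_a=\bar z$. Let $\cC$ be the convex hull of all the $z^\zeta$ and of the statistics of the $L$ constant classifiers. This polytope does not depend on the stored bits.

{\bf The distribution.} Draw all stored bits independently and uniformly. Draw an independent uniform path $\xi$, and write $P_t=P_t^\xi$. In each layer $t$, overwrite the positions selected by $P_t$ with the codeword $\xi_t$. The needles used by $z^\xi$ are then open. Predicting label 1 at their tips, label 2 elsewhere in the layers, and $Y$ in the reference group attains $z^\xi$. So $\cC$ is feasible.

\subsection{An \texorpdfstring{$\ep$}{epsilon}-optimal classifier identifies the path}

\begin{lemma}\label{lem:decode}
Let $f$ be $\ep$-optimal, and let $z\in\cC$ satisfy $\|z-z(f)\|_\infty\le\ep$. Every representation of $z$ as a convex combination of the generators of $\cC$ gives weight more than $1/2$ to the path $\xi$.
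\end{lemma}

\begin{proof}
Let $\lambda_t$ be the total weight of the paths whose first $t$ codewords agree with $\xi$. The constant classifiers have weight $1-\lambda_0$.

Let $R_0$ be half the first coordinate of $\bar z$. Every path has $|R(z^\zeta)-R_0|\le\mu/(2k)\le\ep$. A constant classifier has error at least $2/3$ in the reference group. By Lemma \ref{lem:embed}, it has error at least $2R_0-1/6$ elsewhere, so its risk is at least $R_0+1/4$. Therefore
\[
R_0-\ep+(1-\lambda_0)/4\le R(z)\le R(z^\xi)+2\ep\le R_0+3\ep,
\]
and $\lambda_0\ge1-16\ep$.

Fix a layer $t$. For $\sigma\in\F_k$, let $a(\sigma)$ and $l(\sigma)$ be the group and position selected by $P_t$, and put $v(\sigma)=v_{l(\sigma),1-\xi_t(\sigma)}$. The needle over $v(\sigma)$ is closed. Consider the affine function
\[
\Lambda(z')=\frac1k\sum_\sigma\ip{\theta_{v(\sigma)}}{z'_{a(\sigma)}-\bar z}.
\]
By \eqref{eq:test}, $\Lambda(z(f))\le0$, and so $\Lambda(z)\le C\ep$. On the generators, $\Lambda$ behaves as follows.
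\begin{itemize}
\item If $P_t^\zeta=P_t$, then $\Lambda(z^\zeta)$ is $\mu\omega/k$ times the Hamming distance between $\zeta_t$ and $\xi_t$. It is nonnegative, and at least $\mu\omega/10$ if $\zeta_t\ne\xi_t$.
\item If $P_t^\zeta\ne P_t$, at most three summands are nonzero. Hence $\Lambda(z^\zeta)\ge-C/k\ge-C\ep$.
\item On the constant classifiers, whose weight is at most $16\ep$, we have $\Lambda\ge-C$.
\end{itemize}
A path that first differs from $\xi$ in layer $t$ has pointer $P_t$ there. It follows that $(\lambda_{t-1}-\lambda_t)\mu\omega\le C\ep$. Summing over $t$ and using \eqref{eq:param} gives $\lambda_T\ge1-16\ep-Cc_0^3>1/2$, for small $c_0$ and $\ep$.
\end{proof}

An algorithm knows $z(f)$ for its own output $f$. By Lemma \ref{lem:decode}, it can therefore determine $\xi$, and hence $P_{T+1}$, whenever it succeeds.

\subsection{Completing the proof}

We show that $P_{T+1}$ cannot be guessed after $T-1$ runs. By conditioning on its random choices, we may assume that the algorithm is deterministic. We reveal to it every bit that it reads, and let $H_n$ be the record of these bits after $n$ runs. At most $L^2\Delta T\le M/20$ bits are ever read in any one group.

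Let $G_n$ be the event that, in every layer $t>n$, the first $n$ runs read at most $k/10$ of the positions selected by $P_t$. The event $G_0$ is certain. Let $Q_n$ be the law of the modified experiment in which only layers $1,\dots,n$ are overwritten.

Given the pointers $P_1,\dots,P_{T+1}$, the layers are independent, and $\xi_t$ is uniform on a coset of $\cB_0$. Any fixed set of positions in layer $t$ that includes at most $k/10$ selected ones therefore holds independent fair bits. A possible value of $H_n$ specifies a fixed set of positions together with their values. Consequently, on $G_n$, the joint probabilities of $(H_n,P_1,\dots,P_{T+1})$ are the same in the true experiment and under $Q_n$.

Under $Q_n$, the pointers $P_{n+2},\dots,P_{T+1}$ are uniform and independent of $H_n$. The record $H_n$ determines the positions read in the first $n+1$ runs. Given $H_n$, the number of these positions selected by $P_t$, for $n+2\le t\le T$, is a sum of $k$ pairwise independent indicators with means at most $1/20$. By Chebyshev's inequality, it exceeds $k/10$ with probability at most $20/k$. Thus, for $0\le n\le T-2$,
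\[
\Pr(G_n\setminus G_{n+1})\le Q_n(G_{n+1}^c)\le20T/k .
\]
Hence $\Pr(G_{T-1}^c)\le20T^2/k$. Under $Q_{T-1}$, a guess of $P_{T+1}$ based on $H_{T-1}$ is correct with probability $k^{-4}$. The algorithm therefore succeeds with probability at most $20T^2/k+k^{-4}$, which tends to zero with $\ep$. For any randomized algorithm, some fixed instance has a success probability no larger than this average. Thus $N_\phi(\ep)\ge T$. \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:coarse}}

Fix $(a,i,j)$. Groups are treated simultaneously and label pairs one after another, which costs a factor of at most $L^2$. Write $v=W_{ij}\eta$. A \emph{cut} makes the sign of a linear function of $v$ available, and takes two runs.

With $O(r^2)$ cuts, we learn whether $v=0$ and, if not, the first coordinate of $v$ of largest absolute value and its sign. This divides $\{v\ne0\}$ into $2r$ parts. On one part, up to the order of coordinates, $v=\|v\|_\infty(\pm1,y)$ with $y\in Q=[-1,1]^{r-1}$. Let $\nu$ be the distribution of $y$ on this part, weighted by $f_i\|v\|_\infty$, so that $\nu(Q)\le1$.

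We can cut $Q$ along any affine hyperplane. The resulting sign patterns divide $Q$ into convex \emph{cells}. For every cell $S$ and affine function $u$, the integral $\int_Su\,d\nu$ is known, because $\|v\|_\infty u(y)$ is linear in $\eta$ on the part. Define
\[
h(u)=\int u_+\,d\nu,\qquad \underline h(u)=\sum_S\Big(\int_Su\,d\nu\Big)_+ .
\]
The support function of $Z_{aij}$ is the sum of the functions $h$ over the parts. That of $J_{aij}$ is at least the sum of the functions $\underline h$. It therefore suffices to arrange that
\begin{equation}\label{eq:goal}
h(u)\le3\underline h(u)+O(\kappa)
\end{equation}
for every affine $u$ whose coefficients have $\ell_1$ norm at most one. We may assume $\nu(Q)\ge\tau$, since otherwise $h(u)\le\tau$.

{\bf Low crossing mass.} For $r\ge3$, we begin with the following construction. Say that an affine function $u$ with $|\nabla u|\le2$ \emph{crosses} $S$ if $\inf_Su<-\tau$ and $\sup_Su>\tau$. We claim that $O(q\log^2(1/\tau))$ cuts ensure that
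\begin{equation}\label{eq:cross}
\text{every such $u$ crosses cells of total mass at most }1/q.
\end{equation}
The cells and their masses are known, so a violating $u$ can be found without any runs. Given one, cut along $u=0$ and $u=\pm(\tau/8)(5/4)^l$, for $l=0,1,\dots$, until the range of $u$ is covered. Since $u$ has a zero in $Q$, this takes $O(\log(1/\tau))$ cuts. Repeat while a violation exists.

To bound the number of repetitions, let $S^+$ be the closed Euclidean $\tau/8$-neighborhood of $S$, and put
\[
\Phi=\sum_S\nu(S)\log\vol(S^+).
\]
Cuts never increase $\Phi$, and its values lie in an interval of length $O(\log(1/\tau))$. Let $S$ be crossed by $u$, and let $b=\sup_Su-\inf_Su>2\tau$. As $|u|\le b$ on $S$, the function $u$ varies by at most $b/4$ on each new cell $S'\subset S$. It thus varies by at most $b/4+\tau/2\le b/2$ on $(S')^+$.

The range of $u$ on $(S')^+$ therefore omits the top or the bottom quarter of its range on $S^+$. Shrinking $S^+$ by a factor of four toward the corresponding extreme point gives a set whose interior misses $(S')^+$. Hence $\vol((S')^+)\le(1-4^{1-r})\vol(S^+)$. Each repetition lowers $\Phi$ by at least $4^{1-r}/q$, which proves the claim. Later cuts preserve \eqref{eq:cross}.

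For every cell,
\begin{equation}\label{eq:loss}
\int_Su_+\,d\nu-\Big(\int_Su\,d\nu\Big)_+=\min\Big\{\int_Su_+\,d\nu,\int_S(-u)_+\,d\nu\Big\},
\end{equation}
and this is at most $\tau\nu(S)$ if $u$ does not cross $S$.

{\bf Case $r\ge4$.} Add $O(q)$ cuts parallel to the coordinate hyperplanes, so that all cells have diameter at most $1/q$. On a crossed cell, $|u|\le1/q$. Now \eqref{eq:cross} and \eqref{eq:loss} give $h(u)\le\underline h(u)+\tau+q^{-2}$.

{\bf Case $r=3$.} If $u$ does not change sign on $Q$, then $h(u)=\underline h(u)$. Both functions are positively homogeneous. After repeating the construction for the four rotations of the square, it thus suffices to treat
\[
u_{\alpha,\beta}(y)=y_2-\alpha y_1-\beta,\qquad|\alpha|\le1,\quad|\beta|\le2 .
\]
These functions have $h\le4$. Set $\rho=q^{-2}$, and fix a level $\lambda\in\{\tau,2\tau,4\tau,\dots\}$ with $\lambda\le4$.

Let $\beta_\lambda(\alpha)$ be the unique real $\beta$ with $h(u_{\alpha,\beta})=\lambda$. It lies in $[-2-4/\tau,2]$, and it is convex in $\alpha$ because $h$ is convex. One cut evaluates $h$ at one function. For a given $\alpha$, bisection with $O(\log(1/\tau))$ cuts therefore finds $\beta\in[\beta_\lambda(\alpha)-\rho,\beta_\lambda(\alpha)]$ and makes $H=\{u_{\alpha,\beta}>0\}$ a union of cells.

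Let $\ell_\alpha(\alpha')$ be the solution $\beta'$ of $\int_Hu_{\alpha',\beta'}\,d\nu=\lambda$. This is a known affine function of $\alpha'$, with slope $s_\alpha\in[-1,1]$. It satisfies
\begin{equation}\label{eq:tangent}
\ell_\alpha\le\beta_\lambda,\qquad\ell_\alpha(\alpha)\ge\beta_\lambda(\alpha)-\rho,\qquad
\underline h(u_{\alpha',\beta'})\ge\lambda\ \text{ whenever }\beta'\le\ell_\alpha(\alpha').
\end{equation}
Starting from $[-1,1]$, compute these functions at the endpoints of each interval. Halve an interval $[\alpha,\alpha']$ whenever
\begin{equation}\label{eq:area}
(\alpha'-\alpha)(s_{\alpha'}-s_\alpha)=[\ell_{\alpha'}(\alpha')-\ell_\alpha(\alpha')]+[\ell_\alpha(\alpha)-\ell_{\alpha'}(\alpha)]
\end{equation}
exceeds $4\rho$. By \eqref{eq:tangent}, each bracket is at least $-\rho$, for any two computed points.

Suppose that $n$ intervals of length $b$ are halved. The slope rises by more than $4\rho/b$ across each. It falls by at most $2\rho/b$ across each gap between consecutive ones, since a nonempty gap has length at least $b$. Slopes lie in $[-1,1]$, so $n\le b/\rho$. Also $n\le2/b$. Summing over dyadic $b$, we halve $O(\rho^{-1/2})=O(q)$ intervals. Over all levels $\lambda$, this takes $O(q\log^2(1/\tau))$ cuts.

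On a final interval $[\alpha,\alpha']$, the convex function $\beta_\lambda-\ell_\alpha$ is at most $\rho$ at $\alpha$. By \eqref{eq:area}, it is at most $6\rho$ at $\alpha'$, and hence throughout the interval. So, by \eqref{eq:tangent}, $h(u-6\rho)\ge\lambda$ implies $\underline h(u)\ge\lambda$ for every $u$ under consideration. Using the largest such level, if there is one, gives
\begin{equation}\label{eq:shift}
h(u-6\rho)\le2\underline h(u)+\tau .
\end{equation}
Moreover, treating crossed cells by \eqref{eq:cross} and the others by \eqref{eq:loss},
\[
h(u)-h(u-6\rho)=\int\min(u_+,6\rho)\,d\nu\le6\rho/q+\underline h(u)+\tau .
\]
Adding the two bounds gives $h(u)\le3\underline h(u)+2\tau+6q^{-3}$.

{\bf Case $r=2$.} It suffices to treat $u=\pm y-\beta$ with $|\beta|\le1$. For each sign and each level $\lambda$, perform the bisection above once, with $\rho=\tau$. This takes $O(\log^2(1/\tau))$ cuts. As in \eqref{eq:shift}, we get $h(u-\tau)\le2\underline h(u)+\tau$. Since $h(u)\le h(u-\tau)+\tau$, the bound \eqref{eq:goal} follows. \qed

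\subsection{Proof of Lemma \ref{lem:average}}

Let $B$ be the $\ell_1$ unit ball of $\R^r$, and normalize volume so that $\vol(B)=1$. Define
\[
\ell_t(u)=\frac{\ip u{w_t}-h_{J_t}(u)}\kappa,\qquad F_t=\sum_{s\le t}\ell_s,\qquad \Psi_t=\int_Be^{F_t},\qquad m_t=\max_BF_t .
\]
These are known after round $t$. Each $\ell_t$ is concave and satisfies $-7/\kappa\le\ell_t\le1$ on $B$. It is nonpositive on $\mathcal U_t$, where $h_{J_t}=h_Z$.

Put $N=14T/\kappa$ and $\Lambda=1+\log T+r\log N$, and let $S=\{u\in B:F_t(u)\ge m_t-\Lambda\}$. Shrink $B$ by the factor $N$, or $S$ by the factor $\Lambda$, toward a maximizer of $F_t$. By concavity, $F_t\ge m_t-1$ on either image. Thus
\begin{equation}\label{eq:psi}
\Psi_t\ge e^{m_t-1}N^{-r},\qquad\Psi_t\ge e^{m_t-1}\Lambda^{-r}\vol(S).
\end{equation}
The probability measure $p$ with density $e^{F_t}/\Psi_t$ therefore satisfies $p(B\setminus S)\le1/T$, and its density is at most $e\Lambda^r/\vol(S)$.

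Let $\gamma=1/(4e(2\Lambda)^r)$. Choose $\mathcal U_{t+1}\subset S$ to meet every convex subset of $S$ of volume at least $\gamma\vol(S)$. A set of $O(\gamma^{-r})=O(\Lambda^{r^2})$ points suffices. Indeed, by John's theorem, an affine map places $S$ between concentric balls of radii $1$ and $r$. The volume of a convex set is at most its inradius times its surface area, and surface area is monotone under inclusion of convex sets. Each subset in question thus contains a ball of radius $c\gamma$, and a grid meets all of them.

Write $\ell=\ell_{t+1}$, and let $b=\max_S\ell\le1$ be attained at $u_0$. We claim that $\int_Se^\ell\,dp\le1$. This is clear if $b\le0$. Otherwise, the convex set $\{u\in S:\ell(u)>0\}$ misses $\mathcal U_{t+1}$, so its volume is below $\gamma\vol(S)$. It contains $(u+u_0)/2$ for every $u\in S$ with $\ell(u)>-b$. Hence
\[
p\{u\in S:\ell(u)>-b\}\le2^r\gamma\,e\Lambda^r=\tfrac14 .
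\]
It follows that $\int_Se^\ell\,dp\le\frac14e^b+\frac34e^{-b}$. The right side is convex in $b$, and it is at most one at $b=0$ and at $b=1$. This proves the claim.

We conclude that $\Psi_{t+1}\le(1+e/T)\Psi_t$, and so $\Psi_T\le e^e$. By \eqref{eq:psi}, $m_T\le e+1+r\log N$. For $\bar w=T^{-1}\sum_tw_t$, the inclusions $J_t\subset J_T$ give
\[
\dist(\bar w,J_T)=\max_{u\in B}\{\ip u{\bar w}-h_{J_T}(u)\}\le\kappa m_T/T,
\]
as required. \qed

\subsection{Completing the proof}

If $r=2$, take $q=1$ and $\tau=c\ep$. Otherwise take $\tau=\ep$ and
\[
q=T=\lceil\ep^{-1/4}\log(1/\ep)\rceil\quad(r=3),\qquad q=T=\lceil\ep^{-1/3}\log(1/\ep)\rceil\quad(r\ge4).
\]
Suppose first that $z(f^\circ)\in\cD$ for some classifier $f^\circ$. The family $w^\circ$ in \eqref{eq:swap} satisfies the first condition in \eqref{eq:cand} by Lemma \ref{lem:coarse}. It satisfies the second because $Z_{aij}\subset3Z_{aij}$. Hence Step 2 never fails, and $z(f)+U\bar w\in\cD$ by convexity.

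Every point of $J_T$ has the form $3w_{aij}(g)$ for an available $g$. Write $w(g)=(w_{aij}(g_{aij}))$ for the family chosen in Step 3. By Lemmas \ref{lem:coarse} and \ref{lem:average}, our parameters give $\|U(\bar w-3w(g))\|_\infty\le\ep/4$ for small $\ep$. By \eqref{eq:update},
\[
z(f^{\rm new})=\Big(1-\frac1{3L}\Big)z(f)+\frac1{3L}\big(z(f)+3Uw(g)\big).
\]
The distance to $\cD$ is convex, so
\[
\dist(z(f^{\rm new}),\cD)\le\Big(1-\frac1{3L}\Big)\dist(z(f),\cD)+\frac1{3L}\cdot\frac\ep4 .
\]
The initial distance is at most one. After $\lceil3L\log(4/\ep)\rceil$ phases, it is at most $\ep/2$. For an arbitrary target, we run this many phases and declare success if Step 2 never fails and the final distance, which is known, is at most $\ep/2$.

Apply this procedure to $\cD_s=\{z\in\cC:R(z)\le s\}$, bisecting over $s\in[0,1]$. It succeeds at $s=1$, and a failure at $s$ implies $s\le R^\star$. After $O(\log(1/\ep))$ attempts, we have a success at some $s\le R^\star+\ep/2$. The resulting classifier is within $\ep/2$ of $\cC$ and has risk at most $s+\ep/2\le R^\star+\ep$.

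There are $O(\log^2(1/\ep))$ phases in total. Each takes $O(\log^2(1/\ep))$ runs if $r=2$, and $\widetilde O(q+T)$ runs otherwise. This gives the three stated bounds. \qed

\end{document}
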